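# Feature-wise Transfer Learning from Sources Too Small to Reveal Their Transferable Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We study transfer learning for an $s$-sparse linear regression in dimension $p$. Each of $K$ sources has $n$ observations and differs from the target on at most $r$ unknown features, by arbitrary amounts. An oracle that knows these features keeps $n-r$ observations per source. Existing feature-wise methods imitate the oracle by estimating each source's contrast, which takes $n\gtrsim r\log p$ observations. We determine what a source is worth when this is impossible. For Gaussian designs, $n\ge 2r$, and sources whose non-transferable features have limited overlap, the minimax squared error is, up to universal constants,
$$\frac{\sigma^2 s\log p}{n_T+Kn_\star},\qquad n_\star=n\binom pr^{-2/(n-r+2)},$$
where $n_T$ is the target sample size. No minimum signal condition is needed, and $n_T$ may be zero. For example, two observations with one unknown non-transferable feature are worth about $p^{-2/3}$ target observations. The optimal estimator never selects a transferable structure. It sums over the structures that fit the data, in such a way that the wrong ones cancel in expectation.

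## 1 Introduction

A source data set may agree with the target on nearly every feature and be badly wrong on a few. Which features are wrong can change from one source to the next. He, Sun, Liu and Li (2024) call this a feature-wise transferable structure. Their benchmark is an oracle that projects each source away from its non-transferable features. Their method, *F-AdaTrans*, reproduces the oracle when the structure can be detected. The guarantee asks that the target and every source have at least order $s^2\log p$ observations, and that every nonzero contrast exceed order $\sqrt{\log p/n_T}$.

The oracle itself needs far less. It gains from any source with more observations than non-transferable features. Collections of small sites or individual users can easily meet the oracle's requirement while being much too small for detection. This raises the question we answer: **how much of the oracle's gain survives when the structure cannot be learned?**

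Our contributions are the following.

We find the minimax rate up to constants (Theorem 3.1). Not knowing the structure divides the value of a source by $\binom pr^{2/(n-r+2)}$. This factor is bounded exactly when $n\gtrsim r\log p$. Below that size it grows, but it remains finite however large the contrasts are.

We locate the contrast size at which feature-wise modelling starts to pay (Corollary 3.2). Below size $\sigma\binom pr^{1/(n-r+2)}$, a sparse contrast costs as much as independent noise of the same size. Above it, a larger contrast costs nothing more.

We also give an upper bound for arbitrary overlap that is never worse than the target-only rate (Theorem 3.3).

These are information-theoretic results. The estimator enumerates all supports of size at most $r$.

### 1.1 Related Works

Minimax theory for sparse transfer was developed by Li, Cai and Li (2022), Tian and Feng (2023) and Li, Zhang, Cai and Li (2024). In these works the contrasts have bounded norm, and a useful source enters the variance term with its full sample size.

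Unbounded sparse contrasts appear in multi-task learning. Huang et al. (2023) take coordinate-wise medians of per-task fits. Asiaee et al. (2018) estimate a common vector and individual deviations jointly, with order $r\log p$ observations per task. Pal et al. (2022) run sparse recovery within each task under an overlap condition of the kind we use. Li and Li (2026) obtain minimax rates for the whole coefficient matrix. All of these estimate the individual deviations. Wang and Honorio (2020) allow very small tasks with random sub-Gaussian deviations, and Baron et al. (2009) study noiseless recovery. To our knowledge, the rate for noisy sources with $n\ll r\log p$ and unrestricted contrasts was unknown.

For recovering a single sparse vector, a tradeoff between sample size and signal-to-noise ratio follows from channel capacity (Price and Woodruff, 2012; Reeves, Xu and Zadik, 2019). Here the sparse vector is a nuisance, and our least favorable contrasts lie below the level at which it can be recovered.

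The proofs borrow several ideas. The lower bound uses least favorable Fisher information (Huber, 1964) and a second moment calculation in the spirit of Reeves, Xu and Zadik. The upper bound uses a heat-flow gradient estimate of the type in Hamilton (1993), a Blaschke–Petkantschin change of variables, and medians of means. Its cancellation step is a truncated Hoeffding decomposition, a device also used for unbiased estimation by Cortez-Rodriguez, Eichhorn and Yu (2023).

### 1.2 Notation and Organization

We write $X_j$ for column $j$ of $X$, $X_U$ for the columns in $U$, and $\|\cdot\|$ for the Euclidean norm. The vector $G$ is standard Gaussian and independent of everything else, and $\varphi_v$ is the $N(0,vI_n)$ density. Clipping to $[-H,H]$ is denoted $[\cdot]_H$. The constants $c,C>0$ are universal and may change between lines, and $\lesssim,\asymp$ hide such constants.

Section 2 gives the model, Section 3 the rates, and Section 4 the estimator. Section 5 concludes. All proofs are in the appendices.

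## 2 Preliminaries

We observe a target sample of size $n_T\ge0$ and $K$ source samples of size $n$:
$$y^{(0)}=X^{(0)}\beta+\varepsilon^{(0)},\qquad y^{(k)}=X^{(k)}(\beta+\delta^{(k)})+\varepsilon^{(k)},\quad k\in[K].$$
The set $S_k=\operatorname{supp}\delta^{(k)}$ contains the non-transferable features of source $k$. Let $m_j=\#\{k:j\in S_k\}$. The parameter space is
$$\Theta(m)=\Big\{\|\beta\|_0\le s,\ \ \|\beta\|\le\sigma p^{10},\ \ \max_k|S_k|\le r,\ \ \max_jm_j\le m\Big\}.$$
Thus $m=1$ means disjoint sets $S_k$, and $m=K$ means no overlap restriction. The nonzero contrasts may have any size. The bound on $\|\beta\|$ only serves to start an iteration.

**Assumption 2.1.** All design entries are $N(0,1)$, all noise entries are $N(0,\sigma^2)$, and they are mutually independent. The values $\sigma,r,s$ are known.

**Assumption 2.2.** We have $n\ge2r$, $1\le r\le p^{1/3}$, $1\le s\le p^{0.9}$, $Kn\le p^{10}$ and $p\ge C$.

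Define
$$d=n-r,\quad L=\binom pr,\quad \tau=L^{1/(d+2)},\quad \ell=1+\log\tau,\quad n_\star=\frac n{\tau^2},\quad N_\star=n_T+Kn_\star .$$
Note that $r\le d$, $n\le2d$ and $1\le\tau\le p$. The minimax error $\mathfrak R(\Theta)$ is the infimum of those $t$ for which some estimator has $\sup_\Theta P(\|\hat\beta-\beta\|^2>t)\le1/4$.

## 3 Feature-wise Transfer from Small Sources

### 3.1 Value of a Source with Known Transferable Structure

Suppose $S_k$ is known and disjoint from the support of $\beta$. Projecting source $k$ onto the orthogonal complement of $X^{(k)}_{S_k}$ removes its contrast. What remains is at least $n-r\ge n/2$ observations from the target model on the other features. This is the oracle of He et al. (2024), and for it the source is worth order $n$ target observations.

### 3.2 Value of a Source with Unknown Transferable Structure

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold.*

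*(i) Suppose $m\le\sqrt K$, $K\ge C\ell^2\log^2p$ and $N_\star\ge Cs\ell^2\log^2p$. There is an estimator such that, everywhere on $\Theta(m)$, with probability at least $1-p^{-2}$,*
$$\|\hat\beta-\beta\|^2\lesssim\sigma^2s\log p/N_\star .$$

*(ii) Suppose $m\ge C(Kr/p+\log p)$ and $N_\star\ge1$. Then $\mathfrak R(\Theta(m))\gtrsim\sigma^2s\log p/N_\star$.*

*When both sets of conditions hold,*
$$\mathfrak R(\Theta(m))\asymp\frac{\sigma^2s\log p}{n_T+Kn\binom pr^{-2/(n-r+2)}}.$$

The condition in (ii) says that the class contains randomly placed supports. The two overlap conditions are compatible for $C\log^2p\le K\le c(p/r)^2$. The table shows the resulting value of one source.

| Source size | Value $n_\star$ |
|---|---|
| $n$ and $r$ fixed | $\asymp p^{-2r/(n-r+2)}$ |
| $n=ar$, with $a$ fixed and $r\to\infty$ | $n\,(p/r)^{-2/(a-1)+o(1)}$ |
| $n\gtrsim r\log p$ | $\asymp n$ |

For instance, take $r=1$, $n=2$, $n_T=0$, $K=p^{3/2}$, $m=p^{3/4}$ and $s\le\sqrt p$. The rate is $\sigma^2s\log p/p^{5/6}$, whereas the total sample size would suggest $\sigma^2 s\log p/p^{3/2}$. In the lower bound, every $S_k$ is disjoint from the support of $\beta$. The loss is therefore caused by not knowing the structure.

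The exponent has a heuristic explanation. Let a contrast have norm $h\sigma$. Treating it as noise leaves information $n/h^2$. Alternatively, one can look for supports that fit the source to within the noise. About $L/h^d$ supports do so by chance, which dilutes the true one and leaves information of about $h^d/L$. The larger of the two amounts is smallest near $h^{d+2}=L$, that is, at $h=\tau$. At that point about $\tau^2$ wrong supports fit as well as the true one.

**Corollary 3.2.** *Assume all conditions of Theorem 3.1 and $n\ge\log(10K)$. For $h\ge1$, let $\Theta_h$ be the part of $\Theta(m)$ where $\max_k\|\delta^{(k)}\|\le h\sigma$. Then*
$$\mathfrak R(\Theta_h)\asymp\frac{\sigma^2s\log p}{n_T+Kn/(h\wedge\tau)^2}.$$

For $h\le\tau$ this is the rate one would get if each contrast were independent noise and the sources were down-weighted accordingly. Sparsity of the contrasts improves on that rate exactly when $h\gg\tau$.

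With arbitrary overlap, the target is needed to identify features that are non-transferable in many sources.

**Theorem 3.3.** *Let Assumptions 2.1 and 2.2 hold, with $n_T\ge Cs\ell\log p$ and $K\ge C\ell^2\log p$. There is an estimator such that, everywhere on $\Theta(K)$, with probability at least $1-p^{-2}$,*
$$\frac{\|\hat\beta-\beta\|^2}{\sigma^2}\lesssim\frac{s\log p}{N_\star}+\left(\frac{r\ell\log p}{n_T}+r\sqrt{\frac{\ell\log p}{n_Tn_\star}}\right)\wedge\frac{s\log p}{n_T}.$$

By Theorem 3.1(ii), the first term cannot be improved. We do not claim that the second term is sharp.

The lower bounds rest on the following construction of uninformative sources.

**Proposition 3.4.** *Let $3\le h\le c\tau$. There is a law for an $r$-sparse vector $\delta$, supported on the last $\lfloor p/2\rfloor$ coordinates, such that $P(\delta_j\ne0)\le4r/p$ for all $j$, $P(\|\delta\|>Ch)\le e^{-n}$, $E\|\delta\|^2<\infty$, and*
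$$\mathcal I:=E_X\int\frac{\|\nabla f_X\|^2}{f_X}\lesssim\frac n{h^2}.$$
*Here $X$ is an $n\times p$ standard Gaussian matrix and $f_X$ is the density of $X\delta+G$ given $X$.*

## 4 A Rate-Optimal Estimator

### 4.1 The Score of One Source

After subtracting a pilot fit and rescaling, a source has the form
$$z=X\theta+\varepsilon,\qquad \varepsilon\sim N(0,I_n),$$
where $\theta$ is a sparse contrast plus a small pilot error. Fix a feature $j$. We build a statistic whose mean has the sign of $\theta_j$.

Let $\mathcal U$ be the family of subsets of $[p]\setminus\{j\}$ with at most $r$ elements. For large universal constants $\Gamma$ and $\Lambda$, put
$$\nu_U=\Lambda\tau\binom p{|U|}^{-1/d},\qquad M=e^{11}\Lambda\tau .$$

**Coarse part.** This handles contrasts that are small after some set $U$ is removed. Let
$$\Omega=\bigcup_{U\in\mathcal U}\{x\in\mathbb R^n:\operatorname{dist}(x,\operatorname{span}X_U)\le2\sqrt n\,\nu_U\},\qquad P_t(x)=P(x+\sqrt t\,G\in\Omega\mid X),$$
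$$\psi(x)=-\frac1{7M\sqrt n}\,\nabla\int_1^{M^2}\log\big(e^{-4n}+P_t(x)\big)\,dt .$$

**Fine part.** This handles the remaining contrasts, for which many supports may fit. For a unit vector $\omega\in\mathbb R^n$, let $\Pi_\omega=I-\omega\omega^\top$ and
$$\rho_U(\omega)=\operatorname{dist}\big(z,\operatorname{span}(\omega,X_U)\big),\qquad J_U(\omega)=\frac{\det(X_U^\top\Pi_\omega X_U)^{-1/2}}{\prod_{i=0}^{|U|-1}E(\chi^2_{n-i})^{-1/2}},$$
with $J_\emptyset=1$. For $T\in\mathcal U$, let $A_T(\omega)$ be the indicator that
$$\rho_T^2\le\Gamma n,\qquad\text{and for all }U\subseteq T:\quad \rho_U^2+n\ge n\nu_U^2/\Gamma,\quad J_U\le\Gamma^n. \tag{1}$$
Let $\mu_U$ be the uniform law on unit vectors orthogonal to the columns of $X_U$, and let $\phi(x)=xe^{-nx^2/2}$. Define
$$g_T=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\int(\omega^\top X_j)\,\phi(\omega^\top z)\,A_T(\omega)J_U(\omega)\,\mu_U(d\omega),\qquad W_j=e^{6n}\sqrt{n_\star}\sum_{T\in\mathcal U}g_T .$$
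The term $U=T$ is a score based on the oracle projection for the guess $T$. The other terms center it, so that $g_T$ has mean zero whenever $T$ contains an irrelevant feature.

The score of the source is
$$Z_{j,H}(X,z)=[X_j^\top\psi(z)]_H+W_j .$$

**Proposition 4.1.** *There are universal $\Gamma,\Lambda,c_0,C_1$ with the following property. Suppose*
$$\|\theta_{S^c}\|^2\le c_0/\ell\quad\text{for some }S\text{ with }|S|\le r. \tag{2}$$
*Put $x=\sqrt{n_\star}\,|\theta_j|$ and $H_0=C_1\sqrt\ell$. For every $H\ge H_0$:*

*(a) $\|Z_{j,H}\|_{L^2}\le2H$.*

*(b) If $j\notin S$, then $\|Z_{j,H}\|_{L^2}\le C(1+\ell x)$, and $EZ_{j,H}=0$ when $\theta_j=0$.*

*(c) If $j\notin S$ and $H\ge C_1\ell x$, then $\operatorname{sign}(\theta_j)\,EZ_{j,H}\ge cx$.*

For small $\theta_j$, the signal-to-noise ratio is that of $n_\star$ clean observations, whatever $\theta_S$ is.

### 4.2 Aggregation across Sources

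**Algorithm 1.**

*Input:* $K_1$ sources, a pilot $\tilde\beta$, intervals $I_1,\dots,I_p$, and a level $\bar\sigma\ge\sigma$.

1. Add independent Gaussian noise to the responses so that the noise variance is $\bar\sigma^2$. Split the sources into an odd number $B\approx C\log p$ of equal blocks, discarding fewer than $B$ sources.
2. For each $j$, take a grid of spacing $\bar\sigma p^{-10}$ in $I_j$. For each grid point $b$, form
$$z^{(k)}=\big(y^{(k)}-X^{(k)}_{-j}\tilde\beta_{-j}-bX^{(k)}_j\big)/\bar\sigma .$$
3. For $H\in\{2^iH_0:0\le i\le6\log_2p\}$, let $\hat\mu_{j,H}(b)$ be the median of the block averages of $Z_{j,H}(X^{(k)},z^{(k)})$.
4. Let $\hat b_j$ minimize $\max_H|\hat\mu_{j,H}(b)|/H$ over the grid.

*Output:* $\hat\beta$, obtained from $\hat b$ by keeping its $s$ entries of largest magnitude.

**Proposition 4.2.** *Let the pilot and intervals be deterministic, with $\beta_j\in I_j$ and $\|\tilde\beta-\beta\|^2+|I_j|^2\le c_0\bar\sigma^2/\ell$ for all $j$. Let $K_1\ge C\ell^2\log p$, and let $\eta_j$ be the fraction of the $K_1$ sources with $j\in S_k$. With probability at least $1-p^{-3}$, every $j$ with $\eta_j\le c/\ell$ satisfies*
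$$|\hat b_j-\beta_j|\lesssim\frac{\bar\sigma}{\sqrt{n_\star}}\left(\sqrt{\frac{\log p}{K_1}}+\eta_j\sqrt\ell\right).$$

For Theorem 3.1 we iterate Algorithm 1 on fresh batches of sources. For Theorem 3.3 we run it once, with intervals supplied by the target.

## 5 Conclusion

A source with $n$ observations and $r$ unknown non-transferable features is worth order $n\binom pr^{-2/(n-r+2)}$ target observations in the worst case. Transfer therefore does not require learning the transferable structure, and the cost of not learning it has an explicit form. It remains open whether time polynomial in $r$ suffices when $n\ll r\log p$. We also leave open unknown design covariances, the range $r<n<2r$, and the exact cost of heavy overlap.

---

# Appendix

Factors polynomial in $n$, and factors such as $2^r$, are absorbed into $C^n$. We use the Chernoff bounds
$$P(\chi^2_k\le x)\le(ex/k)^{k/2},\qquad P(\chi^2_n\ge2n+x)\le e^{-x/4}\qquad(x>0). \tag{3}$$

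## A Proof of Theorems, Propositions, and Corollaries

### A.1 Proof of Theorem 3.1 and Corollary 3.2

We use two standard facts. First, with $n'\ge Cs\log p$ target observations, the Lasso has squared error at most $C\sigma^2s\log p/n'$ with probability $1-p^{-3}$ (Wainwright, 2019, Chapter 7). Second, let $J=\operatorname{supp}\beta\cup\operatorname{supp}\hat\beta$. The output $\hat\beta$ is a best $s$-sparse approximation of $\hat b_J$, so
$$\|\hat\beta-\beta\|\le2\|(\hat b-\beta)_J\|,\qquad|J|\le2s. \tag{4}$$

**Upper bound.** If $n_T\ge Kn_\star$, use the Lasso on the target. Otherwise $Kn_\star\ge N_\star/2$, and we use only the sources.

Start with $\tilde\beta=0$ and $R=\sigma p^{10}$. While $5\ell R^2>c_0\sigma^2$, run Algorithm 1 on a fresh batch with
$$I_j=[\tilde\beta_j-R,\tilde\beta_j+R],\qquad\bar\sigma^2=5\ell R^2/c_0,$$
replace $\tilde\beta$ by the output, and halve $R$. There are $O(\log p)$ rounds, so half of the sources supply batches of size $K_1\asymp K/\log p$. In each batch $\eta_j\le m/K_1\lesssim\log p/\sqrt K$, which is at most $c/\ell$.

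Suppose $\|\tilde\beta-\beta\|\le R$ before a round. By Proposition 4.2 and (4), the squared error after it is at most
$$C\bar\sigma^2\,\frac{s\ell\log^2p}{Kn_\star}\le\frac{R^2}4 .$$
So the invariant is preserved. When the loop ends, run Algorithm 1 once more on the other half of the sources, with $\bar\sigma=\sigma$. The squared error is at most
$$\frac{C\sigma^2s}{n_\star}\Big(\frac{\log p}K+\frac{\ell m^2}{K^2}\Big)\lesssim\frac{\sigma^2s\log p}{Kn_\star}.$$
A union bound over the rounds proves (i).

**Lower bound.** Set $\sigma=1$. If $\tau$ exceeds a large constant, draw the contrasts independently from the law in Proposition 3.4 with $h=c\tau$. Otherwise set them to zero, in which case $\mathcal I=n$. In both cases $\mathcal I\lesssim n_\star$.

By the sparse Varshamov–Gilbert lemma, there is a $1/2$-separated set $\mathcal P$ of $s$-sparse unit vectors on the first $\lfloor p/2\rfloor$ coordinates with $\log|\mathcal P|\ge cs\log p$. Take $\beta$ uniform on $b\mathcal P$. Let $Q$ be the law of the data when $X^{(0)}\beta$ is replaced by zero and each source's $X^{(k)}\beta$ is replaced by an independent $bG$.

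For one source, $X\beta\sim N(0,b^2I)$ is independent of the columns that determine $f_X$. Its contribution to $\mathrm{KL}(P_\beta\|Q)$ is therefore the expected entropy difference between $f_X*\varphi_{b^2}$ and $f_X$. By de Bruijn's identity, the derivative in $t$ of the entropy of $f_X*\varphi_t$ is half its Fisher information. Fisher information decreases under convolution, so the contribution is at most $b^2\mathcal I/2$. Hence
$$\mathrm{KL}(P_\beta\|Q)\le\tfrac12b^2(n_T+K\mathcal I)\le Cb^2N_\star .$$
Take $b^2=cs\log p/N_\star$. By Fano's inequality, every estimator has error at least $b/4$ with probability at least $1/2$. By a binomial tail bound, $\max_jm_j\le C(Kr/p+\log p)$ with probability at least $0.9$. So the error probability is at least $0.4$ at some point of $\Theta(m)$. This proves (ii).

**The corollary.** For the lower bound, use Proposition 3.4 at scale $c(h\wedge\tau)$, or zero contrasts if that scale is below $3$. All contrasts have norm at most $h$ except with probability $Ke^{-n}\le0.1$. The error probability thus remains at least $0.3$.

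For the upper bound, only $h<\tau$ needs an argument. In Section 4, replace $\tau$ by $h$ throughout, keep only $U=\emptyset$ in $\Omega$, and set $W_j=0$. Every residual parameter has $\|\theta\|\le h+1$, so it is coarse in the sense of Section A.4. The proofs of Propositions 4.1 and 4.2 then apply without the fine part. ∎

### A.2 Proof of Theorem 3.3

Compute the Lasso $\tilde\beta$ on half of the target. On the other half $(X,y)$, of size $n'$, form $\check\beta=\tilde\beta+X^\top(y-X\tilde\beta)/n'$. Given $\tilde\beta$ with $\|\tilde\beta-\beta\|\le\sigma$, each $\check\beta_j-\beta_j$ is an average of independent centered variables with sub-exponential norm at most $C\sigma$. Bernstein's inequality gives
$$\|\check\beta-\beta\|_\infty\le w:=C\sigma\sqrt{\log p/n_T}$$
with probability $1-p^{-3}$.

Run Algorithm 1 on all sources with $I_j=[\check\beta_j-w,\check\beta_j+w]$ and $\bar\sigma=\sigma$. Proposition 4.2 applies because $n_T\ge Cs\ell\log p$. Also $|\hat b_j-\beta_j|\le2w$ for every $j$. Consequently
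$$|\hat b_j-\beta_j|^2\lesssim\Big(w^2\wedge\frac{\sigma^2\log p}{Kn_\star}\Big)+w\sigma\eta_j\sqrt{\ell/n_\star}+w^2\ell\eta_j,$$
where the last term covers the case $\eta_j>c/\ell$. Sum over $J$ in (4) and use $\sum_j\eta_j\le r$. The bound $Csw^2$ also holds, which gives the minimum in the statement. ∎

### A.3 Proof of Proposition 3.4

Since $\tau\ge3/c$, we may assume that $\tau$ exceeds any fixed constant.

**The law.** Among the last $\lfloor p/2\rfloor$ coordinates, form nine disjoint groups. Each group has $r$ sections of $q=\lfloor p/(18r)\rfloor$ coordinates. Choose a group uniformly, then one coordinate uniformly from each of its sections. Put independent $\mathrm{Unif}[1,2]$ values on these coordinates and normalize to a unit vector $e$.

Independently, let $V=nh^2/\chi^2_{2n}$, conditioned on $V\ge1$. Set $\delta=\sqrt{V-1}\,e$. The conditioning event has probability at least $1/2$. The first three claims follow from the construction and (3).

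**Fixing the observation.** We have $f_X=\frac19\sum_{i=1}^9f_i$, where $f_i$ is the density given group $i$. For fixed $z\neq0$, the variables $f_i(z)$ are independent and identically distributed, with mean $\bar f(z)=E\varphi_V(z)$. For a large constant $C_2$, put
$$h_z^2=h^2+\|z\|^2/n,\qquad w_z=\sqrt n\,h_z/\|z\|\ge1,\qquad\zeta(z)=C_2^nw_z^rh_z^d/L .$$
If the law of $V$ is reweighted by $\varphi_V(z)/\bar f(z)$, gamma conjugacy gives
$$V=nh_z^2/Y,\qquad Y\sim\chi^2_{3n}\ \text{conditioned on }V\ge1. \tag{5}$$
This conditioning event also has probability at least $1/2$.

**Lemma A.1.** *If $\zeta(z)\le1$, then*
$$\operatorname{Var}f_1(z)\le\bar f(z)^2\big(Cp^{-1/4}+\zeta^{1/8}\big),\qquad E\|\nabla f_1(z)\|^2\le Cn\bar f(z)^2\big(h^{-2}+\zeta\big).$$

We also need a crude bound for all $z$. By Cauchy–Schwarz, $\|\nabla f_1\|^2/f_1\le E_\delta[\|z-X\delta\|^2\varphi_1(z-X\delta)]$. Given $V$ and $z$, the noise has expected squared norm at most $n+\|z\|^2/V^2\le n+Y$. By (5),
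$$E\big[\|\nabla f_1(z)\|^2/f_1(z)\big]\le Cn\bar f(z). \tag{6}$$

If some $f_i(z)\ge\bar f(z)/2$, then $f_X(z)\ge\bar f(z)/18$, and we use the gradient bound of the lemma. On the complementary event, use the convexity bound $\|\nabla f_X\|^2/f_X\le\frac19\sum_i\|\nabla f_i\|^2/f_i$. Term $i$ is independent of the other eight groups. By Chebyshev's inequality, these all fall below $\bar f(z)/2$ with probability at most $C(p^{-2}+\zeta)$. Therefore
$$E\frac{\|\nabla f_X(z)\|^2}{f_X(z)}\le Cn\bar f(z)\big(h^{-2}+p^{-2}+\zeta(z)\big).$$
When $\zeta(z)>1$, the same bound follows directly from (6).

It remains to integrate over $z\sim\bar f$. Before conditioning on $V\ge1$, the variable $u=w_z^{-2}$ is $\mathrm{Beta}(n/2,n)$, and $h_z^2=h^2/(1-u)$. Thus
$$\int\zeta\bar f\le2C_2^n\,\frac{h^d}L\cdot\frac{\mathrm B(d/2,\,n-d/2)}{\mathrm B(n/2,\,n)}\le\frac{C^nh^d}{\tau^{d+2}}\le\tau^{-2},$$
using $h\le c\tau$ and $n\le2d$. Since $h\le\tau\le p$, the proof is complete. ∎

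### A.4 Proof of Proposition 4.1

Let $V_U=1+\|\theta_{U^c}\|^2$. Call $\theta$ *coarse* if $V_U+1\le\nu_U^2$ for some $U\in\mathcal U$. Put $\lambda=\ell/(\tau\sqrt n)$, so that $n\lambda=\ell\sqrt{n_\star}$.

**Lemma A.2.** *For every $X$, the matrix $\nabla\psi$ is symmetric, and*
$$\|\psi\|\le1,\qquad\nabla\psi\preceq\lambda I,\qquad\operatorname{div}\psi\ge-\lambda .$$
*Moreover, $E\operatorname{div}\psi(z)\ge-\sqrt n/(2M)$ for every $\theta$, and $E\operatorname{div}\psi(z)\ge\sqrt n/(2M)$ for coarse $\theta$.*

**Lemma A.3.** *The constants $\Gamma,\Lambda,c_0$ can be chosen so that, under (2), $EW_j^2\le1$ and $EW_j=\theta_jD$ with $D\ge0$. If $j\notin S$ and $\theta$ is not coarse, then $D\ge\sqrt{n_\star}$.*

Part (a) follows at once. Now let $j\notin S$. For fixed $z$ the score is odd in $X_j$. Its mean is therefore zero when $\theta_j=0$, and we may assume $0\le\theta_j\le1$.

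The field $\psi$ does not depend on $X_j$. Gaussian integration by parts and the two lemmas give, whether or not $\theta$ is coarse,
$$E[X_j^\top\psi(z)+W_j]=\theta_j\big(E\operatorname{div}\psi(z)+D\big)\ge\frac{\theta_j\sqrt n}{2M}. \tag{7}$$

Put $v=1+\theta_j^2$, $\xi=\theta_jX_j+\varepsilon\sim N(0,vI)$, $z_0=z-\xi$ and $\Xi=\xi^\top\psi(z)$. Given $\xi$ and $X_{-j}$, the variable $X_j^\top\psi(z)$ is Gaussian with mean $\theta_j\Xi/v$ and variance $\varsigma^2\le1$.

*Second moment.* The second-order Stein identity (Bellec and Zhang, 2021) states that, for a Lipschitz field,
$$E(\Xi-v\operatorname{div}\psi)^2=vE\|\psi\|^2+v^2E\operatorname{tr}\big((\nabla\psi)^2\big).$$
By Lemma A.2, the nuclear norm of $\nabla\psi$ is at most $3n\lambda$. Hence $\|\Xi\|_{L^2}\le C(1+n\lambda)$, which proves (b).

*Effect of clipping.* For a standard normal $g$, let $k(a)=a-E[a+\varsigma g]_H$. This function is odd, with derivative $P(|a+\varsigma g|>H)$. So $k(a)\le0$ for $a\le0$, $k(a)\le2ae^{-H^2/8}$ on $[0,H/2]$, and $k(a)\le a$ beyond $H/2$. Since $E\Xi^2\le2n$, clipping lowers the mean by at most
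$$\theta_j\sqrt{2n}\,\Big(2e^{-H^2/8}+P(\theta_j\Xi/v>H/2)^{1/2}\Big). \tag{8}$$

The bound $\nabla\psi\preceq\lambda I$ gives $\Xi\le\xi^\top\psi(z_0)+\lambda\|\xi\|^2$, and $\psi(z_0)$ is independent of $\xi$. If $H\ge16\ell x=16n\lambda\theta_j$, then (3) bounds the probability in (8) by $e^{-H^2/32}+e^{-H/(32\lambda)}$.

We have $H\ge C_1\sqrt\ell$ and $\lambda\le\ell e^{1-\ell}\le C/\sqrt\ell$. So (8) is at most $C\theta_j\sqrt n\,e^{-cC_1\ell}$. For large $C_1$ this is at most $\theta_j\sqrt n/(4M)$. Together with (7), this proves (c). ∎

### A.5 Proof of Proposition 4.2

Fix $j$ with $\eta=\eta_j\le c/\ell$, and put $a=\sqrt{\log p/K_1}$. For each $b\in I_j$, source $k$ satisfies (2) with $S=S_k$. Call a source clean if $j\notin S_k$. All clean sources have $\theta_j=(\beta_j-b)/\bar\sigma$. Let $x=\sqrt{n_\star}\,|\beta_j-b|/\bar\sigma$.

In at least $7/8$ of the blocks, the fraction of sources that are not clean is at most $16\eta\le1/2$. In such a block, Proposition 4.1(a,b) shows that the block average differs from the expected contribution of its clean sources by at most $Ca(1+\ell x)+32\eta H$ in $L^2$.

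Apply Chebyshev's inequality within blocks and Hoeffding's inequality across them. Except with probability $p^{-5}$, the following hold simultaneously. At the true value,
$$\max_H|\hat\mu_{j,H}(\beta_j)|/H\le C(a/H_0+\eta). \tag{9}$$
At every grid point $b$ and every level $H\ge C_1\ell x$,
$$|\hat\mu_{j,H}(b)|\ge cx-Ca(1+\ell x)-C\eta H. \tag{10}$$

Compare the joint law of designs and residuals at $\beta_j$ with that at the nearest grid point. Their Kullback–Leibler divergence is at most $Knp^{-20}\le p^{-10}$. By Pinsker's inequality, (9) also holds at that grid point, except with further probability $p^{-5}$. It then holds at the minimizer $\hat b_j$.

At $b=\hat b_j$, take the smallest level $H\ge C_1\ell x$. It exists because $C_1\ell x\le H_0\sqrt n$, and it satisfies $H\le H_0+2C_1\ell x$. Combining (9) and (10) gives
$$x\le C(a+\eta\sqrt\ell)+C(a+\eta)\ell x .$$
The assumptions make $C(a+\eta)\ell\le1/2$. A union bound over $j$ finishes the proof. ∎

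## B Proof of Lemmas

### B.1 Proof of Lemma A.1

Let $\delta,\delta'$ be independent draws from one group, with $V,V'$ distributed as in (5). Put
$$\rho=\frac{\langle\delta,\delta'\rangle}{\sqrt{VV'}}\in[0,\langle e,e'\rangle],\quad\Delta=1-\rho^2,\quad a=\frac{\|z\|}{\sqrt V}=\frac{\sqrt Y}{w_z},\quad\bar Y=1+\frac{Y+Y'}n,$$
and define $a'$ likewise.

The function $E_X[\varphi_1(z-X\delta)\varphi_1(z'-X\delta')]$ is a Gaussian density in $(z,z')$ with variances $V,V'$ and correlation $\rho$. At $z'=z$ it equals $\varphi_V(z)\varphi_{V'}(z)R$, where
$$R=\Delta^{-n/2}\exp\Big\{\frac{\rho aa'}{1+\rho}-\frac{\rho^2(a-a')^2}{2\Delta}\Big\}.$$
Applying $\nabla_z\cdot\nabla_{z'}$ before setting $z'=z$ multiplies it by
$$\frac1{\sqrt{VV'}}\Big(\frac{n\rho}\Delta+\frac{(1-\rho)^2aa'-\rho(a-a')^2}{\Delta^2}\Big)\le\frac{n\bar Y^2}{h_z^2\Delta}.$$

Let $t\sim\mathrm{Bin}(r,1/q)$ be the number of common support points. If $t=0$, then $R=\Delta=1$. With $Q_\kappa=E[R\Delta^{-\kappa}\bar Y^2;\,t\ge1]$ for $\kappa\in\{0,1\}$, we get
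$$\operatorname{Var}f_1\le\bar f^2Q_0,\qquad E\|\nabla f_1\|^2\le\bar f^2\,nh_z^{-2}(C+Q_1). \tag{11}$$
After bounding an integrand, we drop the conditioning in (5) at the cost of a factor $4$. Note that the nonzero entries of $e$ lie in $[1/(2\sqrt r),2/\sqrt r]$.

**Small overlaps, $1\le t\le r/8$.** Here $\rho\le4t/r\le1/2$. The chi-square moment generating function gives $E[R\Delta^{-\kappa}\bar Y^2\mid t]\le Ce^{Cnt/r}$. Overlap $t$ has probability at most $(r/q)^t\le(36p^{-1/3})^t$. Also $n/r\le2\log p/\log\tau$, so $e^{Cn/r}\le p^{1/12}$ for large $\tau$. These overlaps contribute at most $Cp^{-1/4}$.

**Large overlaps, $\alpha=t/r>1/8$.** We claim that
$$E[R\Delta^{-\kappa}\bar Y^2\mid t]\le C^nw_zh_z^{(d+2\kappa)\alpha}. \tag{12}$$

First, $\bar Y^2e^{\rho aa'/(1+\rho)}\le Ce^{(Y+Y')/3}$. At a cost of $C^n$, we may drop this factor and take $Y,Y'$ to be independent copies of $3\chi^2_{3n}$. The region $\rho<1/2$ then contributes at most $C^n$.

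For $\rho\ge1/2$, use $(1+y/n)^n\le8^ne^{y/8}$ with $y=(a-a')^2/\Delta$, together with $\Delta\ge1/V$ and $\Delta\ge\|e-e'\|^2/2$. The remaining integrand is at most $C^nF^{-(n+2\kappa)}$, where
$$F^2=\frac Y{nh_z^2}+\|e-e'\|^2+\frac{(a-a')^2}n .$$

Condition on $Y$, on $e$, and on both supports. If $\|e-e'\|\le u\le1$, the unnormalized values of $e'$ lie within $2\sqrt r\,u$ of a fixed segment of length at most $\sqrt r$. That tube is covered by $C/u$ balls of radius $3\sqrt r\,u$, each of volume at most $(Cu)^r$. Hence $P(\|e-e'\|\le u)\le C^ru^{r-1}$. Independently, $\sqrt{Y'}$ has a bounded density. Therefore
$$P(F\le u)\le C^nw_zu^r\qquad\text{for all }u>0 .$$

The unshared coordinates give $\|e-e'\|^2\ge(1-\alpha)/2$. A maximum dominates a weighted geometric mean, so
$$F\ge F_0:=c\,\big(Y/(nh_z^2)\big)^{\alpha/2}.$$
Integrating the small-ball bound from $F_0$ upward bounds the conditional mean of $F^{-(n+2\kappa)}$ by $C^nw_zF_0^{-(d+2\kappa)}$. Finally, $E(n/Y)^\gamma\le C^n$ for $0\le\gamma\le n$. This proves (12).

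Overlap $t$ has probability at most $2^rq^{-t}\le C^nL^{-\alpha}$. For large $C_2$, its contribution to $Q_\kappa$ is thus at most $r^{-1}(\zeta h_z^{2\kappa})^\alpha$. When $\zeta\le1$, summing over $t$ gives
$$Q_0\le Cp^{-1/4}+\zeta^{1/8},\qquad Q_1\le C+\zeta h_z^2 .$$
Substituting into (11) finishes the proof. ∎

### B.2 Proof of Lemma A.2

Let $v_t=\log(e^{-4n}+P_t)$. Fix $x$, and let $Q$ be the law of $G$ reweighted by $e^{-4n}+1_\Omega(x+\sqrt t\,G)$. Differentiating the Gaussian kernel gives
$$\nabla v_t=\frac{E_QG}{\sqrt t},\qquad\nabla^2v_t=\frac{\operatorname{Cov}_QG-I}t\succeq-\frac It .$$
The density of $Q$ relative to the standard Gaussian is at most $e^{5n}$. Hence $\|E_QG\|^2\le2\,\mathrm{KL}(Q\|N(0,I))\le10n$. Integrating over $t$ gives $\|\psi\|\le1$ and
$$\nabla\psi\preceq\frac{2\log M}{7M\sqrt n}I\preceq\lambda I .$$

Each $\operatorname{span}X_U$ has codimension at least $d$. By Anderson's inequality and (3), for every $x$,
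$$P_{M^2}(x)\le\sum_{U\in\mathcal U}\Big(\frac{8e\nu_U^2}{M^2}\Big)^{d/2}\le(r+1)(8e^{-21})^{d/2}\le e^{-4n}.$$
So $v_{M^2}\le-4n+\log2$. By concavity of the logarithm, $v_1\ge-4n+4nP_1$.

The heat equation gives $-\operatorname{tr}\nabla^2v_t=-2\partial_tv_t+\|\nabla v_t\|^2\ge-2\partial_tv_t$. Therefore
$$\operatorname{div}\psi\ge\frac{2(v_1-v_{M^2})}{7M\sqrt n}\ge\frac{8nP_1-2}{7M\sqrt n}.$$
This gives both lower bounds that hold for all $\theta$.

Suppose $\theta$ is coarse, with witness $U$. The squared distance from $z+G$ to $\operatorname{span}X_U$ has law $(V_U+1)\chi^2_{n-|U|}$. Markov's inequality gives $EP_1(z)\ge3/4$, and the last claim follows. ∎

### B.3 Proof of Lemma A.3

In this proof, $C$ may depend on $\Gamma$ but not on $\Lambda$ or $c_0$. We take $c_0\le1/2$.

**Step 1: a change of variables.** Let $i\notin U$ and $|U|<r$. For fixed $X_U$ and integrable $\Phi$,
$$E_{X_i}\int\Phi(\omega,X_i)\,J_{U\cup\{i\}}\,d\mu_{U\cup\{i\}}=E_{X_i}\int\Phi(\omega,\Pi_\omega X_i)\,J_U\,d\mu_U. \tag{13}$$

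To see this, let $x$ be the projection of $X_i$ onto $\mathcal E=X_U^\perp$, which has dimension $k\ge2$. The ratio of the weights on the two sides is $\|x\|^{-1}/E\|x\|^{-1}$. Under this weight, $\|x\|^2\sim\chi^2_{k-1}$, and $(x/\|x\|,\omega)$ is an independent uniform orthonormal pair in $\mathcal E$. The same law arises by choosing $\omega$ uniformly in $\mathcal E$ and then $x$ standard Gaussian in $\mathcal E\cap\omega^\perp$. This proves (13).

Iterating (13) shows how to compute $E\int(\cdot)J_U\,d\mu_U$. Choose $\omega$ uniformly and independently, and replace $X_i$ by $\Pi_\omega X_i$ for each $i\in U$, including inside $z$. After this replacement, $(\omega^\top X_j,\omega^\top z)$ is Gaussian with variances $1$ and $V_U$ and covariance $\theta_j$. It is independent of $(\omega,\Pi_\omega X,\Pi_\omega z)$, which determines $A_T$.

Given $\omega$, the pair $(\Pi_\omega X,\Pi_\omega z)$ is an ordinary regression sample of size $n-1$. So the probability $a_T$ of (1) under this law does not depend on $U$.

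**Step 2: the mean.** For the Gaussian pair above, $E[(\omega^\top X_j)\phi(\omega^\top z)]=\theta_j(1+nV_U)^{-3/2}$. Write $(1+nV)^{-3/2}=Ee^{-nVY}$ with $Y\sim\mathrm{Gamma}(3/2,1)$. Since $V_U=V_T+\sum_{i\in T\setminus U}\theta_i^2$, the alternating sum factorizes:
$$Eg_T=\theta_j\,a_T\,E\Big[e^{-nV_TY}\prod_{i\in T}\big(1-e^{-n\theta_i^2Y}\big)\Big]. \tag{14}$$
Every coefficient of $\theta_j$ is nonnegative, so $D\ge0$.

Suppose $j\notin S$ and $\theta$ is not coarse. Take $T=\{i\in S:\theta_i^2\ge1/n\}$, so that $V_T\le2$. We show that $a_T\ge1/2$, using $\rho_U^2\sim V_U\chi^2_{n-1-|U|}$.

- The condition $\rho_T^2\le\Gamma n$ fails with probability at most $2/\Gamma$.
- The lower bound on $\rho_U$ is automatic if $\nu_U^2\le\Gamma$. Otherwise $V_U\ge\nu_U^2/2>2$, so $U\ne T$ and $n-1-|U|\ge d$. By (3), the condition fails with probability at most $(4e/\Gamma)^{d/2}$.
- The determinant in $J_U$ is a product of independent $\chi^2_{n-1-i}$ variables, $0\le i<|U|$. Hence $EJ_U^{1/2}\le C_3^r$ for an absolute $C_3$, and $P(J_U>\Gamma^n)\le C_3^r\Gamma^{-n/2}$.

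There are at most $2^r\le2^d$ sets $U$, so a large $\Gamma$ gives $a_T\ge1/2$. Restrict (14) to $Y\in[1,2]$, an event of probability above $0.3$. The coefficient of $\theta_j$ is then at least $0.15\,e^{-4n}(1-e^{-1})^r\ge e^{-6n}$. Thus $D\ge\sqrt{n_\star}$.

**Step 3: the second moment in an exactly sparse model.** Let $g=\sum_Tg_T$, and let $E_0$ refer to the model $z=X_S\theta_S+\sqrt2\,G$. Here $j$ may belong to $S$.

If $i\in T\setminus S$, then $X_i$ is independent of $z$ and of the other columns. Also, $A_T$ depends on $X_i$ only through $\Pi_\omega X_i$. By (13), the terms $U$ and $U\cup\{i\}$ cancel, so $E_{X_i}g_T=0$. Hence $g_T$ and $g_{T'}$ are orthogonal unless $T\setminus S=T'\setminus S$, and
$$E_0g^2\le2^r\sum_TE_0g_T^2 .$$

Fix $T$, let $V=2+\|\theta_{S\setminus T}\|^2$, and let $a_T$ now refer to this model. Apply Cauchy–Schwarz, the bound $A_TJ_U\le\Gamma^n$, and Step 1. In each term, $\omega^\top z$ has variance at least $V$, and $E[(\omega^\top X_j)^2\mid\omega^\top z]\le1+(\omega^\top z)^2$. Bounding the density of $\omega^\top z$ by $V^{-1/2}$ gives
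$$E_0g_T^2\le C^na_TV^{-1/2}.$$

Now let $U=T\cap S$. In the sample of size $n-1$, the variables
$$\rho_T^2\sim V\chi^2_{n-1-|T|}\qquad\text{and}\qquad\rho_U^2-\rho_T^2\sim V\chi^2_{|T\setminus U|}$$
are independent. By (3), $P(\rho_T^2\le\Gamma n)\le C^nV^{-(d-1)/2}$, which is trivial when $d=1$. Condition (1) also forces
$$\rho_U^2-\rho_T^2+(\Gamma+1)n\ge n\nu_U^2/\Gamma .$$
By Markov's inequality with exponent $d/2$, this has probability at most $C^nV^{d/2}\nu_U^{-d}$. The powers of $V$ cancel, and we obtain
$$E_0g_T^2\le C^n\nu_U^{-d}=C^n(\Lambda\tau)^{-d}\binom p{|U|}.$$

At most $(r+1)\binom p{r-|U|}$ sets $T$ have $T\cap S=U$, and $\binom p{|U|}\binom p{r-|U|}\le4^rL$. Therefore
$$E_0g^2\le C^n(\Lambda\tau)^{-d}L=C^n\Lambda^{-d}\tau^2 .$$

**Step 4: the actual model.** Put $w=X_{S^c}\theta_{S^c}$. The likelihood ratio of the actual model to that of Step 3 is at most
$$\sup_x\frac{\varphi_1(x-w)}{\varphi_2(x)}=2^{n/2}e^{\|w\|^2/2}.$$
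This is at most $C^n$ when $\|w\|^2\le2n$. By (2) and (3), the complementary event has probability at most $e^{-n\ell/(4c_0)}$. On that event, use $|g|\le C^nL\|X_j\|$, the bound $L\le e^{2n\ell}$, and Cauchy–Schwarz. Altogether,
$$EW_j^2=e^{12n}\frac n{\tau^2}\,Eg^2\le C^n\Lambda^{-d}+C^ne^{4n\ell-n\ell/(8c_0)}.$$
Since $d\ge n/2$, this is at most $1$ for large $\Lambda$ and small $c_0$. ∎

## References

- Asiaee, A., Oymak, S., Coombes, K. R. and Banerjee, A. (2018). High dimensional data enrichment: interpretable, fast, and data-efficient. arXiv:1806.04047.
- Baron, D., Duarte, M. F., Wakin, M. B., Sarvotham, S. and Baraniuk, R. G. (2009). Distributed compressive sensing. arXiv:0901.3403.
- Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Annals of Statistics*.
- Cortez-Rodriguez, M., Eichhorn, M. and Yu, C. L. (2023). Exploiting neighborhood interference with low-order interactions under unit randomized design. *Journal of Causal Inference*.
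- Hamilton, R. S. (1993). A matrix Harnack estimate for the heat equation. *Communications in Analysis and Geometry*.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). AdaTrans: feature-wise and sample-wise adaptive transfer learning for high-dimensional regression. arXiv:2403.13565.
- Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.
- Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *Journal of the Royal Statistical Society B*.
- Li, S., Zhang, L., Cai, T. T. and Li, H. (2024). Estimation and inference for high-dimensional generalized linear models with knowledge transfer. *Journal of the American Statistical Association*.
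- Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
- Pal, S., Varshney, P., Jain, P., et al. (2022). Sample-efficient personalization: modeling user parameters as low rank plus sparse components. arXiv:2210.03505.
- Price, E. and Woodruff, D. P. (2012). Applications of the Shannon–Hartley theorem to data streams and sparse recovery. *ISIT*.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *Journal of the American Statistical Association*.
- Wainwright, M. J. (2019). *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press.
- Wang, Z. and Honorio, J. (2020). The sample complexity of meta sparse regression. arXiv:2002.09587.
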